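\documentclass{article}
\usepackage{times,fullpage,natbib,hyperref}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\svmin}[1]{\sigma_{\min}(#1)}
\newcommand{\NC}{\mathrm{NC1}}
\DeclareMathOperator{\tr}{tr}

\title{One Descent Inequality Yields Neural Collapse\\ in Wide Networks Trained with Weight Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trained classifiers tend to map all samples of a class to nearly the same last-layer feature, a property known as NC1. The main theorem of Jacot, S\'uken\'ik, Wang and Mondelli derives NC1 from gradient descent with weight decay, for pyramidal networks whose last two layers are linear. We give a shorter, self-contained proof. The descent inequality, summed along the trajectory, bounds \emph{(i)} the distance and time needed to fit the data, and \emph{(ii)} the imbalance created by finite steps. One matrix inequality then gives NC1. We recover the original bound, and the step size no longer has to shrink with the target accuracy. One hypothesis must be repaired: with its printed initialization condition the original theorem is false, and we justify each of our two corrections by a counterexample.
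\end{abstract}

\section{Introduction}

\citet{papyan} observed that, late in training, the last hidden layer of a classifier takes a rigid form, which they called \emph{neural collapse}. Its most basic feature is the disappearance of within-class variability (NC1). \citet{jacot} gave the first end-to-end guarantee of NC1 for deep networks trained by gradient descent (GD) with weight decay. This guarantee, their Theorem 4.4, is our subject.\footnote{Numbering and formulas refer to the arXiv version of October 2024. Its separate sufficient conditions for NC2 and NC3 are not treated here.}

Their proof imports a Polyak--\L ojasiewicz (PL) inequality, derives a shifted PL inequality for the regularized loss, and proves exponential convergence to a plateau. It then repeats the descent analysis on a second region, and bounds the imbalance created at each step by products of layer norms. Finally, it compares the features with $W_L^+Y$, where $W_L$ is the last weight matrix and $Y$ holds the labels. We keep their outline, in which the network first fits the data and then becomes balanced, and we shorten each part:

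\begin{itemize}[leftmargin=6mm]
\item First, one matrix inequality bounds the within-class variability directly (Proposition \ref{prop:static}). It needs only one-sided balancedness of the last two layers, and it loses no factor of the width.
\item Next, we control the dynamics by summing
\begin{equation}\label{eq:descent}
\norm{\theta_{j+1}-\theta_j}_2^2\le 2\eta\,\big(C_\lambda(\theta_j)-C_\lambda(\theta_{j+1})\big),
\end{equation}
where $C_\lambda$ is the regularized loss and $\eta$ the step size (Theorem \ref{thm:main}). There is no shifted PL inequality, no second smoothness region and no separate gradient estimate for balancedness. Two of the four original step size conditions disappear.
\item Finally, we recover the original bound, with the original weight decay and number of steps (Corollary \ref{cor:orig}). Our initialization condition follows from the printed one when the data matrix has operator norm at most $1$ and at least half of the layers are linear. If either restriction is dropped, the printed theorem has a counterexample (Proposition \ref{prop:counter}).
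\end{itemize}

\section{Related Work}

\paragraph{Neural collapse.} Much of the theory treats the features as free variables \citep{mixon,fang}. Among analyses of actual training, the closest to \citet{jacot} is that of \citet{wu}, who replace balancedness by approximate stationarity. Their result concerns gradient flow on a three-layer mean-field network, and it holds outside an exceptional set of times. It does not give a guarantee for every late GD iterate. We know of no other proof of the theorem studied here.

\paragraph{Balancedness and convergence.} Gradient flow conserves the imbalance of consecutive linear layers \citep{arora,du}. Weight decay contracts it and finite steps perturb it at second order, see \citet{jacot} and \citet{das}. The idea of paying for this perturbation with the decrease of the loss is due to \citet{ji}, who treat linear networks without weight decay. The PL inequality for pyramidal networks comes from \citet{hein} and \citet{nguyen}, and we include its short proof. Bounding the length of the trajectory by the square root of the loss is a classical argument, see \citet{oymak}, which \citet{jacot} also use. Our contribution is the shorter assembly of these ideas, the matrix inequality \eqref{eq:key}, and the correction of the statement.

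\section{One-Sided Balancedness and Interpolation Imply NC1}

\paragraph{Notation and problem setup.} The data $X\in\RR^{n_0\times N}$ fall into $K\ge2$ nonempty classes of arbitrary sizes, and the columns of $Y\in\RR^{K\times N}$ are the one-hot labels. The smallest singular value $s_Y=\svmin{Y}$ is the square root of the smallest class size, so $1\le s_Y\le\sqrt N$. The network has $L_1\ge1$ nonlinear layers and then $L_2\ge2$ linear ones. With $L=L_1+L_2$, $W_\ell\in\RR^{n_\ell\times n_{\ell-1}}$ and $n_L=K$, its features are
\[
Z_0=X,\qquad Z_\ell=\sigma(W_\ell Z_{\ell-1})\quad(\ell\le L_1),\qquad Z_\ell=W_\ell Z_{\ell-1}\quad(\ell>L_1).
\]
The vector $\theta$ collects all the weights. We abbreviate
\[
A=W_L,\qquad B=W_{L-1},\qquad E=Z_L-Y,\qquad D=BB^\top-A^\top A,
\]
and write $\preceq$ for the semidefinite order. Let $z_{ci}$ be the column of $Z_{L-1}$ for sample $i$ of class $c$, let $\mu_c$ be the class means, and let $\mu_G$ be the global mean. Then
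\[
\NC(Z_{L-1})=\frac{\tr\Sigma_W}{\tr\Sigma_B},\qquad
\tr\Sigma_W=\frac1N\sum_{c,i}\norm{z_{ci}-\mu_c}_2^2,\qquad
\tr\Sigma_B=\frac1K\sum_c\norm{\mu_c-\mu_G}_2^2 .
\]

\begin{prop}\label{prop:static}
Suppose that $\norm{E}_F\le e\le s_Y/2$, that $D\preceq\delta I$ with $\delta>0$, and that $\norm{Z_{L-2}}_F\le z$. Then
\[
\NC(Z_{L-1})\le\frac{8\norm{A}_{op}^2}{N}\left(\frac{2ze^2}{s_Y}+\delta z^2\right).
\]
\end{prop}

The first term accounts for variability that the last layer can see, and the second for variability in its kernel. This and all later results are proved in full in Appendix \ref{app:proofs}.

\paragraph{Proof sketch.} Put $T=A^\top A+\delta I$ and apply $I=A^\top AT^{-1}+\delta T^{-1}$ to the class-centered features. The training error bounds the first part, and $BB^\top\preceq T$ bounds the second.

\section{Gradient Descent with a Fixed Step Size Leads to NC1}

Let $C_\lambda(\theta)=\frac12\norm{E}_F^2+\frac\lambda2\norm{\theta}_2^2$ and $\theta_{k+1}=\theta_k-\eta\nabla C_\lambda(\theta_k)$, with $\lambda,\eta>0$. The values at step $k$ are written $W_\ell^k,Z_\ell^k,E_k,D_k$. Fix $b\ge1$ such that every column of $X$ has norm at most $b$. The first two assumptions are those of \citet{jacot}.

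\begin{assumption}[Topology]\label{ass:topo}
$n_1\ge N$ and $n_2\ge n_3\ge\dots\ge n_L$.
\end{assumption}

\begin{assumption}[Activation]\label{ass:act}
For some $\gamma\in(0,1)$ and $\beta\ge1$, the derivative $\sigma'$ is $\beta$-Lipschitz with values in $[\gamma,1]$, and $|\sigma(x)|\le|x|$ for all $x$.
\end{assumption}

In particular, $\norm{Z_\ell}_F\le\norm{X}_{op}\prod_{j\le\ell}\norm{W_j}_F$ for $\ell\ge1$, which we use without comment. At initialization, put
\[
\lambda_F=\svmin{Z_1^0},\quad \lambda_\ell=\svmin{W_\ell^0},\quad \lambda_{3\to L}=\prod_{\ell=3}^L\lambda_\ell,\quad r_0=\tfrac12\min(\lambda_F,\lambda_3,\dots,\lambda_L).
\]

\begin{assumption}[Initialization]\label{ass:init}
With $\omega=\min\big(\lambda_F/\max(1,\norm{X}_{op}),\lambda_3,\dots,\lambda_L\big)$,
\[
\gamma^{L_1-1}\lambda_F\lambda_{3\to L}\,\omega\ge16\sqrt{(L-1)\,C_0(\theta_0)}.
\]
\end{assumption}

When $\lambda_F>0$, this is met by the recipe of \citet{jacot}: large layers $3,\dots,L$ and a small second layer. Their printed condition can be rearranged as
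\begin{equation}\label{eq:printed}
\gamma^{L/2-1}\lambda_F\lambda_{3\to L}\cdot 2r_0\ge8\sqrt{2^L\,C_0(\theta_0)}.
\end{equation}
We have corrected the exponent of $\gamma$ and inserted $\norm{X}_{op}$. Since $4(L-1)\le2^L$, condition \eqref{eq:printed} implies Assumption \ref{ass:init} whenever $L_1\le L_2$ and $\norm{X}_{op}\le1$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:topo}--\ref{ass:init} hold. Fix $R\ge6(\norm{\theta_0}_2+\lambda_F/2)$, put $P=R^L\norm{X}_{op}$, and suppose that
\begin{equation}\label{eq:hyper}
\lambda\le\min\left(\frac{2C_0(\theta_0)}{\norm{\theta_0}_2^2},\frac{s_Y^2}{R^2}\right),\qquad
\eta\le\min\left(\frac1{5N\beta b^3\max(1,R)^{3L}L^{5/2}},\frac1{2\lambda}\right).
\end{equation}
Then, for every $k\ge1/(6\eta\lambda)$,
\[
\NC(Z_{L-1}^k)\le\frac1{2N}\left(\frac{P\lambda R^2}{s_Y}+P^2\eta\lambda+P^2(1-\eta\lambda)^k\right).
\]
\end{theorem}

Thus, for a fixed network, data set and initialization, $\NC=O(\lambda+e^{-\eta\lambda k})$. A step size independent of $\zeta$ reaches $\NC\le\zeta$ in $O(\zeta^{-1}\log\frac1\zeta)$ steps. The original analysis needs $\eta=O(\zeta)$ and gives $O(\zeta^{-2}\log\frac1\zeta)$ steps.

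\paragraph{Proof sketch.} While $C_\lambda>\lambda R^2/8$, weight decay is negligible near $\theta_0$, so $C_\lambda$ obeys an ordinary PL inequality there. By \eqref{eq:descent}, this part of the trajectory is short. Each of its steps is long, so it ends soon. Afterwards, each step multiplies $D$ by $1-2\eta\lambda$ and adds at most the squared length of the step. By \eqref{eq:descent} again, these additions total at most $\eta\lambda R^2/4$.

\medskip
Setting $R=\epsilon_1\sqrt{2/\lambda}$ gives the statement of \citet{jacot}. It involves
\begin{gather*}
\alpha=2^{3-L}\gamma^{L-2}\lambda_F\lambda_{3\to L},\qquad
m_\lambda=(1+\sqrt{4\lambda/\alpha})^2(\norm{\theta_0}_2+r_0)^2,\\
k_1=\left\lceil\frac{\log\frac{\lambda m_\lambda}{C_\lambda(\theta_0)-\lambda m_\lambda}}{\log(1-\eta\alpha/8)}\right\rceil,\qquad
k_2=\left\lceil\frac{\log\frac{\lambda\epsilon_2}{4\epsilon_1^2}}{\log(1-\eta\lambda)}\right\rceil .
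\end{gather*}
We spell out two conventions that their proof needs. Phase lengths are nonnegative: $k_1=0$ if $C_\lambda(\theta_0)\le2\lambda m_\lambda$, and $k_2=0$ if $\lambda\epsilon_2\ge4\epsilon_1^2$. Also $\sqrt2\epsilon_1<s_Y$, as their Theorem 3.1 requires; otherwise the bound can be negative or undefined.

\begin{corollary}[Theorem 4.4 of \citealp{jacot}, with corrected initialization]\label{cor:orig}
Let Assumptions \ref{ass:topo}--\ref{ass:init} hold. Let $0<\epsilon_1\le\frac12\sqrt{(K-1)N/K}$ with $\sqrt2\epsilon_1<s_Y$, let $\epsilon_2>0$, and suppose that
\[
\lambda\le\min\left(\alpha,\frac{2C_0(\theta_0)}{\norm{\theta_0}_2^2},\frac{\epsilon_1^2}{18(\norm{\theta_0}_2+\lambda_F/2)^2}\right).
\]
Let $\eta$ satisfy \eqref{eq:hyper} with $R=\epsilon_1\sqrt{2/\lambda}$. Then, for every $k\ge k_1+k_2$,
\[
\NC(Z_{L-1}^k)\le\frac{r^2}{N}\min(\Psi,\Psi^2),
\]
where $r=\max(R,R^{L-2}\norm{X}_{op},R^{L-1}\norm{X}_{op})$ and $\Psi=r\big(\frac{\sqrt2\epsilon_1}{s_Y-\sqrt2\epsilon_1}+\sqrt{n_{L-1}\epsilon_2}\big)$.
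\end{corollary}

The original statement displays $\Psi$, whereas its proof leads to $\Psi^2$; the corollary gives both. The original bound is also divided by $\big(\sqrt{(K-1)/K}-2\sqrt2\epsilon_1/\sqrt N\big)^2\le1$, so ours is at least as strong. Neither correction to \eqref{eq:printed} can simply be omitted.

\begin{prop}\label{prop:counter}
There are instances that satisfy all the printed hypotheses of Theorem 4.4 of \citet{jacot}, including \eqref{eq:printed} and the conventions above, and for which $\tr\Sigma_B=0<\tr\Sigma_W$ at step $k$. One such instance has $L_1\le L_2$, and another has $\norm{X}_{op}=1$.
\end{prop}

The faulty step of the original proof is the claim that $\norm{\nabla C_0}_2^2\ge\frac\alpha2C_0$ within distance $r_0$ of $\theta_0$, with $r_0\ge8\sqrt{C_\lambda(\theta_0)/\alpha}$. Whenever that claim does hold, it can replace Assumption \ref{ass:init}: take $\nu=\sqrt\alpha/2$ and $\rho=r_0$ in \eqref{eq:PL} below. Our proofs of Theorem \ref{thm:main} and of the $\Psi^2$ bound then apply unchanged. So we also cover every instance on which the original argument is valid.

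\appendix

\section{Deferred Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition \ref{prop:static}]
Put $T=A^\top A+\delta I$. Since $BB^\top\preceq T$, we have $\norm{T^{-1/2}B}_{op}\le1$. Let $a>0$ be a singular value of $A$, with unit singular vectors $u,v$, so that $u^\top A=av^\top$. Then
\[
s_Y/2\le\norm{u^\top Z_L}_2\le a\norm{B^\top v}_2\,z\le(a^2+\delta)z.
\]
Comparing eigenvalues in an eigenbasis of $A^\top A$ therefore gives
\begin{equation}\label{eq:key}
I=A^\top AT^{-1}+\delta T^{-1}\preceq\frac{2z}{s_Y}A^\top A+\delta T^{-1}.
\end{equation}
The orthogonal projection $\Pi=I-Y^+Y$ subtracts class means, and $Y\Pi=0$. Applying \eqref{eq:key} to the columns of $Z_{L-1}\Pi$ yields
\[
N\tr\Sigma_W=\norm{Z_{L-1}\Pi}_F^2\le\frac{2z}{s_Y}\norm{E\Pi}_F^2+\delta\norm{T^{-1/2}BZ_{L-2}\Pi}_F^2\le\frac{2ze^2}{s_Y}+\delta z^2 .
\]
For the denominator, let $J=I-\frac1K\mathbf 1\mathbf 1^\top$. The class means are the columns of $Z_{L-1}Y^+$, and their average minimizes the sum of squared distances to them. Hence $K\tr\Sigma_B\ge\norm{Z_{L-1}Y^+J}_F^2$, and
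\begin{equation}\label{eq:between}
\norm{A}_{op}\sqrt{K\tr\Sigma_B}\ge\norm{(Y+E)Y^+J}_F\ge\sqrt{K-1}-\norm{EY^+J}_F .
\end{equation}
The last norm is at most $e/s_Y\le\frac12$, so $\norm{A}_{op}^2\tr\Sigma_B\ge\frac{K-1}{4K}\ge\frac18$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $c_j=C_\lambda(\theta_j)$ and $\Delta_j=\theta_{j+1}-\theta_j$. By Lemma \ref{lem:descent}, inequality \eqref{eq:descent} holds whenever $\norm{\theta_j}_2\le R/2$.

\medskip\noindent\textbf{The gradient near initialization.} Put $\nu=\frac12\gamma^{L_1-1}\lambda_F\lambda_{3\to L}$ and $\rho=\omega/(2\sqrt{L-1})$. Assumptions \ref{ass:topo} and \ref{ass:init} are used only to get
\begin{equation}\label{eq:PL}
\rho\le r_0,\qquad \nu\rho\ge4\sqrt{C_0(\theta_0)},\qquad
\norm{\nabla C_0(\theta)}_2\ge\nu\norm{E}_F\ \text{ if }\norm{\theta-\theta_0}_2\le\rho .
\end{equation}
The first two claims are immediate. For the third, backpropagation gives $\nabla_{W_2}C_0=GZ_1^\top$. Each column of $G$ is the corresponding column of $E$ multiplied by $W_L^\top,\dots,W_3^\top$ and by $L_1-1$ interleaved diagonal matrices with entries at least $\gamma$. All these matrices, and $Z_1$, have at least as many rows as columns. Put $x_\ell=\norm{W_\ell-W_\ell^0}_F/\omega$, so that $\sum_{\ell\ne2}x_\ell\le\frac12$ by Cauchy--Schwarz. Weyl's inequality and $\norm{Z_1-Z_1^0}_F\le\norm{X}_{op}\,\omega x_1\le\lambda_Fx_1$ give
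\[
\norm{\nabla_{W_2}C_0}_F\ge\gamma^{L_1-1}\svmin{Z_1}\prod_{\ell\ge3}\svmin{W_\ell}\,\norm{E}_F\ge2\nu\prod_{\ell\ne2}(1-x_\ell)\,\norm{E}_F\ge\nu\norm{E}_F .
\]
This proves \eqref{eq:PL}. Since $\rho\le r_0\le\norm{\theta_0}_2/2$, it also follows that $\lambda\le2C_0(\theta_0)/\norm{\theta_0}_2^2\le\nu^2/32$.

\medskip\noindent\textbf{Interpolation.} Let $\tau\le\infty$ be the first index with $c_\tau\le\lambda R^2/8$. Suppose that $j<\tau$ and $\norm{\theta_j-\theta_0}_2\le\rho$. Then $\norm{\theta_j}_2\le R/6$, so $\lambda\norm{\theta_j}_2^2\le\frac29c_j$. This gives $\norm{E_j}_F\ge\frac43\sqrt{c_j}$ and $\lambda\norm{\theta_j}_2\le\frac1{12}\nu\sqrt{c_j}$, and therefore
\begin{equation}\label{eq:grad}
\norm{\nabla C_\lambda(\theta_j)}_2\ge\nu\norm{E_j}_F-\lambda\norm{\theta_j}_2\ge\tfrac54\nu\sqrt{c_j}\ge2\lambda R .
\end{equation}
Dividing \eqref{eq:descent} by $\norm{\Delta_j}_2=\eta\norm{\nabla C_\lambda(\theta_j)}_2$, we obtain
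\[
2\eta\lambda R\le\norm{\Delta_j}_2\le\frac{8(c_j-c_{j+1})}{5\nu\sqrt{c_j}}\le\frac{16}{5\nu}\big(\sqrt{c_j}-\sqrt{c_{j+1}}\big).
\]
The right side telescopes to at most $\frac{16}{5\nu}\sqrt{c_0}\le\frac{12}{5\nu}\sqrt{2C_0(\theta_0)}\le\rho$. By induction, the path up to time $\tau$ stays in the ball and has length at most $\rho\le R/6$. The left side then gives $\tau\le1/(12\eta\lambda)$.

The bound $c_j\le\lambda R^2/8$ implies $\norm{\theta_j}_2\le R/2$, so \eqref{eq:descent} preserves it. Consequently, $c_j$ is nonincreasing, and
\begin{equation}\label{eq:apriori}
\norm{\theta_j}_2\le R/2\quad(j\ge0),\qquad\qquad\norm{E_j}_F\le\sqrt\lambda R/2\le s_Y/2\quad(j\ge\tau).
\end{equation}

\medskip\noindent\textbf{Balancedness.} Let $A,B$ be taken at step $j$, and let $\Delta_A,\Delta_B$ be their increments. Both $(\nabla_BC_0)B^\top$ and $A^\top\nabla_AC_0$ equal $A^\top EZ_{L-1}^\top$, so $\Delta_BB^\top-A^\top\Delta_A=-\eta\lambda D_j$. Expanding $D_{j+1}$ and using \eqref{eq:descent},
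\[
D_{j+1}=(1-2\eta\lambda)D_j+\Delta_B\Delta_B^\top-\Delta_A^\top\Delta_A\preceq(1-2\eta\lambda)D_j+2\eta(c_j-c_{j+1})I .
\]
We iterate from $D_\tau\preceq\frac{R^2}4I$. The last terms sum to at most $2\eta c_\tau\le\eta\lambda R^2/4$. As $k\ge2\tau$ and $0\le1-2\eta\lambda\le(1-\eta\lambda)^2$, we get
\[
D_k\preceq\delta I,\qquad\delta=\tfrac14R^2\big((1-\eta\lambda)^k+\eta\lambda\big).
\]
By \eqref{eq:apriori}, Proposition \ref{prop:static} applies with this $\delta$, $e=\sqrt\lambda R/2$, $z=P/(2R^2)$ and $\norm{A}_{op}\le R/2$. It gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:orig}]
The hypotheses of Theorem \ref{thm:main} on $R,\lambda,\eta$ hold. Put $\epsilon=\sqrt2\epsilon_1=\sqrt\lambda R$, $a=\epsilon/s_Y$ and $p=P/R$. By the definition of $r$, we have $R,p\le r$ and $p,P\le r^2$. Since $\Psi\ge r(a+\sqrt{\epsilon_2})$, it suffices to show
\begin{equation}\label{eq:goal}
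N\cdot\NC\le r^4(a^2+\epsilon_2)\qquad\text{and}\qquad N\cdot\NC\le r^3(a+\sqrt{\epsilon_2}).
\end{equation}

\noindent\textbf{The case $\epsilon_2\le R^2$.} From $k\ge k_2$ we get $1-k\eta\lambda\le(1-\eta\lambda)^k\le\epsilon_2/(2R^2)\le\frac12$. So Theorem \ref{thm:main} applies, and
\[
N\cdot\NC\le\tfrac12\big(P\epsilon a+p^2\eta\epsilon^2+p^2\epsilon_2\big).
\]
By \eqref{eq:apriori}, $s_Y\le2\norm{Z_L^k}_F\le P$, so $\epsilon\le Pa$. Also $\eta\epsilon^2\le\epsilon^2/N\le a^2$. This proves the first bound in \eqref{eq:goal}.

For the second, $\eta\epsilon^2\le\min(R^2,a^2)\le Ra$ and $\epsilon_2\le R\sqrt{\epsilon_2}$, so we only need $\epsilon\le r$. We have $\sqrt\lambda\le\nu\le\lambda_FR^{L-2}$ and $\sqrt N\lambda_F\le\norm{Z_1^0}_F\le R\norm{X}_{op}$. Hence $\epsilon^2\le\sqrt N\epsilon=\sqrt{N\lambda}\,R\le P\le r^2$.

\medskip\noindent\textbf{The case $\epsilon_2>R^2$.} Such a tolerance asks for no balancing at all, and we treat it only to cover the whole original range. We first check that $\norm{E_k}_F\le\max(\epsilon,\frac1{10})$.
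\begin{itemize}[leftmargin=6mm]
\item Suppose $\alpha\le4\nu^2$. By \eqref{eq:descent} and \eqref{eq:grad}, $c_{j+1}\le(1-\eta\alpha/8)c_j$ while $c_j>\epsilon_1^2$. The conditions on $\lambda$ give $2\lambda m_\lambda\le\epsilon_1^2$. So $c_{k_1}>\epsilon_1^2$ would imply $c_{k_1}\le c_0\lambda m_\lambda/(c_0-\lambda m_\lambda)\le2\lambda m_\lambda$, a contradiction. Thus $\norm{E_k}_F\le\epsilon$.
\item Suppose $\alpha>4\nu^2$. As $\alpha\le2\gamma\nu$, we get $(\gamma\omega)^{L-1}\le2\nu<\gamma<1$, and hence $2\nu\omega<\gamma\omega<1$. Assumption \ref{ass:init} now gives $\norm{E_k}_F^2\le2c_0\le4C_0(\theta_0)\le\frac1{128}$.
\end{itemize}
It follows that $\norm{E_kY^+J}_F^2\le\frac34(K-1)$. For $K\ge3$, use $\norm{E_k}_F\le s_Y$. For $K=2$, use also $\norm{E_k}_F^2\le N/4$ and $\norm{Y^+J}_{op}^2\le\frac12(s_Y^{-2}+2/N)$. Then \eqref{eq:between}, which holds for all weights, gives $\norm{A}_{op}^2\tr\Sigma_B\ge\frac1{112}$. By AM--GM and $\norm{\theta_k}_2\le R/2$,
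\[
N\cdot\NC\le112\norm{A}_{op}^2\norm{Z_{L-1}^k}_F^2\le112(4L)^{-L}P^2\le p^2R^2\le\min(r^4\epsilon_2,r^3\sqrt{\epsilon_2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Take two classes of two samples each, hidden widths $4$, and $\sigma(h)=\gamma h$. Let $S=[I_2\ 0]\in\RR^{2\times4}$, and choose an orthogonal $O$ with $Y=\sqrt2SO$. For $u\in[-w,w]$, set
\[
X=xO,\quad W_1^0=wI,\quad W_2^0=\mathrm{diag}(u,u,w,w),\quad W_\ell^0=tI\ \ (3\le\ell<L),\quad W_L^0=tS,
\]
where
\[
(L_1,L_2,\gamma,x,w,t)=(1,2,\tfrac12,250,\tfrac1{25},5)\quad\text{or}\quad(6,2,2^{-12},1,2^9,2^9).
\]
In both cases $Z_L^0=(u/w)SO$, so $\sqrt{C_0(\theta_0)}=\sqrt2-u/w\in[\frac25,3]$. The left side of \eqref{eq:printed} is $125/\sqrt2$ or $2^{12}$, and the right side is at most $48\sqrt2$ or $384$, respectively. So \eqref{eq:printed} holds.

Fix $\epsilon_1=\frac14$ and any $\epsilon_2>0$. By compactness, a small $\lambda$, then any sufficiently small $\eta$, and then a large $k$ satisfy the printed conditions for all $u$ at once. Since $C_\lambda$ is smooth and coercive, all iterates stay in one compact sublevel set for all small $\eta$.

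By induction, $E_j$ is a multiple of $SO$, and $\nabla_{W_\ell}C_0$ is a multiple of $S^\top S$ (of $S$, if $\ell=L$). Thus the hidden weights stay diagonal, their first two entries stay equal, and their last two are multiplied by $1-\eta\lambda$ at each step. The leading entries $w_j,u_j$ of $W_1^j,W_2^j$ enter $C_0$ only through their product. Therefore
\[
w_{j+1}\pm u_{j+1}=(1-\eta\lambda\pm\eta g_j)(w_j\pm u_j)
\]
with uniformly bounded scalars $g_j$, and both factors are positive for small $\eta$. So $u=w$ gives $u_k=w_k>0$, while $u=-w$ gives $u_k=-w_k<0$. (The latter invariant line also appears in Appendix A of \citealp{ji}.) By continuity, some $u$ gives $u_k=0$. Then $Z_{L-1}^k$ is a nonzero multiple of $(I-S^\top S)O$, and both of its class means vanish.
\end{proof}

\section{Technical Results}

\begin{lemma}\label{lem:descent}
Let Assumption \ref{ass:act} hold and let $\eta$ satisfy \eqref{eq:hyper}. If $\norm{\theta_j}_2\le R/2$, then \eqref{eq:descent} holds.
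\end{lemma}

\begin{proof}
Put $M=\max(1,R)$ and $Q=bM^L\ge1$, so that $\eta\le1/(5N\beta L^{5/2}Q^3)$. Move along a line inside $\{\norm{\theta}_2\le M\}$ with unit direction $(V_\ell)_{\ell\le L}$, and put $v_\ell=\sum_{i\le\ell}\norm{V_i}_F\le\sqrt L$. For one sample, let $z_\ell$ be the features and $h_\ell=W_\ell z_{\ell-1}$. Their first derivatives along the line are Lipschitz, and almost everywhere
\begin{align*}
\dot h_\ell&=V_\ell z_{\ell-1}+W_\ell\dot z_{\ell-1}, & \norm{\dot z_\ell}_2&\le\norm{\dot h_\ell}_2,\\
\ddot h_\ell&=2V_\ell\dot z_{\ell-1}+W_\ell\ddot z_{\ell-1}, & \norm{\ddot z_\ell}_2&\le\norm{\ddot h_\ell}_2+\beta\norm{\dot h_\ell}_2^2 .
\end{align*}
Since $2\norm{V_\ell}_Fv_{\ell-1}+(\ell-1)v_{\ell-1}^2\le(\ell-1)v_\ell^2$, induction on $\ell$ gives
\[
\norm{z_\ell}_2\le bM^\ell,\qquad\norm{\dot h_\ell}_2\le bM^\ell v_\ell,\qquad\norm{\ddot z_\ell}_2\le\beta b^2M^{2\ell}\ell v_\ell^2 .
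\]
Each column of $E$ has norm at most $2Q$. Summing over the samples,
\[
|\dot C_0|\le2N\sqrt L\,Q^2\le\frac1{2\eta},\qquad\ddot C_0\le N(LQ^2+2\beta L^2Q^3)\le3N\beta L^2Q^3\le\frac1{2\eta}.
\]
The first bound gives $\norm{\theta_{j+1}}_2\le(1-\eta\lambda)\frac R2+\frac12\le M$, so the whole step lies in the ball. The second gives $\ddot C_\lambda\le\frac1{2\eta}+\lambda\le\frac1\eta$ along the step. Taylor's formula then yields
\[
C_\lambda(\theta_{j+1})-C_\lambda(\theta_j)\le\Big(-\frac1\eta+\frac1{2\eta}\Big)\norm{\theta_{j+1}-\theta_j}_2^2.\qedhere
\]
\end{proof}

\end{document}
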